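\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\dtr}{\mathrm{d}_{\mathrm{tr}}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\KeyGen}{\mathsf{KeyGen}}
\newcommand{\StateGen}{\mathsf{StateGen}}
\newcommand{\Ver}{\mathsf{Ver}}
\newcommand{\Draw}{\mathsf{Draw}}
\newcommand{\Prepare}{\mathsf{Prepare}}
\newcommand{\Batch}{\mathsf{Batch}}
\newcommand{\Complete}{\mathsf{Complete}}
\newcommand{\Locate}{\mathsf{Locate}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
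\newtheorem{definition}{Definition}

\title{A Lower Bound for Black-Box Amplification of the\\ Hardness of Learning Mixed Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cojocaru and Lewis build an inefficiently verifiable one-way state generator (IV-OWSG) from any class of mixed states that is hard to learn properly on average. If learners succeed with probability at most $\delta$, their basic generator has security about $\delta$, and parallel repetition is then invoked to make this negligible.

We show that the last step can fail and has no cheap black-box replacement. Let $\delta\le 1/2$ be constant or inverse polynomial. Relative to a classical oracle, there is a class in which one state can be learned with probability at most $\delta+\negl$, even with quantum advice, while any polynomial number of states can be learned together with probability $\delta-\negl$. More generally, consider constructions that use a class only by sampling its $n$-bit labels and requesting copies of its states. If such a construction has a relativizing security proof, then it must sample $\Omega(\sqrt n/\log(1/\delta))$ labels, however it processes them and however slow its verifier is. Both results hold at arbitrarily small superpolynomial rank. This threshold is sharp: at polynomial rank, $k$ repetitions give security $\delta^k+\negl$.
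\end{abstract}

\section{Introduction}

Cryptography needs problems on which adversaries succeed with negligible probability, and it usually obtains them by repeating mildly hard ones. Repetition works for one-way functions~\cite{Yao82}, weakly verifiable puzzles~\cite{CHS05}, one-way state generators (OWSGs)~\cite{MY22}, and three-message quantum protocols~\cite{BQSY24}. In each case the number of repetitions is independent of the length of a solution. In each case, too, the security reduction runs the verifier.

This matters for cryptography based on the \emph{average-case hardness of learning (AHL)} quantum states. For pure states a hypothesis can be checked efficiently, and AHL is equivalent to pure OWSGs~\cite{HH24,FGSY25}. For mixed states, Cojocaru and Lewis~\cite{CL26} give an equivalence with the \emph{inefficiently verifiable} OWSGs of~\cite{MMWY24,BJ24}. From a class that can be learned with probability at most $\delta=1/\poly$, they construct a generator of security $\delta+\negl$ whose verifier performs hypothesis selection. They then appeal to~\cite[Theorem 3.7]{MY22}, which is proved by parallel repetition and assumes an efficient verifier. This raises the following question.
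\begin{center}
\emph{How many instances of a mildly hard mixed-state learning problem\\ does it take to build a secure generator?}
\end{center}

We show that the answer depends on the rank of the states. At polynomial rank and $\delta=\lambda^{-\Omega(1)}$, any $\omega(1)$ repetitions suffice. At superpolynomial rank, relative to an oracle, no polynomial number of repetitions improves on $\delta$. Our main result extends this to every construction that uses the class through samples. With $o(\sqrt n/\log(1/\delta))$ sampled labels of length $n$, a relativizing argument cannot even improve $\delta$ to $0.99\delta$.

The closest earlier work is by Canetti, Halevi and Steiner~\cite{CHS05}. They showed that for puzzles without efficient verification, solving many can be no harder than solving one. Bellare, Impagliazzo and Naor~\cite{BIN97} had earlier defeated repetition of interactive protocols by making all repetitions succeed or fail together, and we borrow this idea. In an abstract puzzle, the author of a counterexample chooses the verifier. In learning, success is fixed by the trace distance between efficiently preparable states, and the learner can prepare and inspect its own hypothesis. Our lower bound also covers constructions that choose a new verifier and hash or encode the labels.

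Such constructions do amplify in some settings. Chung, Goldin and Gray~\cite{CGG24} noted that the repetition proof breaks down for one-way puzzles, and amplified them through pseudoentropy using polynomially many samples. The states in our examples are diagonal, so a polynomial cost is needed already for classical distributions. We do not know of an earlier lower bound of this kind for amplification with inefficient verification. Hiding an entropy parameter from a construction that makes few calls is an idea from Holenstein and Sinha's lower bound for pseudorandom generators~\cite{HS12}. The counterexamples of~\cite{DJMW12} concern a different regime, amplification beyond negligible probability. The role of rank in efficient verification is studied in~\cite{BBC26}.

\subsection{Problem Definition and Results}

A \emph{class} is a family of states $\{\rho_x\}_{x\in\{0,1\}^n}$, preparable from the \emph{label} $x$ in quantum polynomial time (QPT), together with a QPT-samplable distribution $\mathcal D$ on labels. We suppress the security parameter $\lambda$. As in~\cite{CL26}, learning is proper.

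\begin{definition}[AHL~\cite{HH24,CL26}]
A class is \emph{$(\epsilon,\delta)$-hard} if for every QPT algorithm $\mathcal A$, every polynomial $t$ and all large $\lambda$,
\[
\Pr_{x\leftarrow\mathcal D,\ y\leftarrow\mathcal A(\rho_x^{\otimes t})}[\dtr(\rho_x,\rho_y)\le\epsilon]\le\delta .
\]
\end{definition}

For the negative results, fix efficiently computable integer functions $n,\kappa,d$ of $\lambda$ with
\[
\lambda\le n\le\poly(\lambda),\qquad \kappa=\omega(\log\lambda),\qquad \kappa\le\sqrt n,\qquad 1\le d=O(\log\lambda),
\]
and put $\delta=2^{-d}$. A \emph{$(\kappa,d)$-instance} is a class of diagonal $n$-qubit states of rank at most $2^{\kappa+d}$ that is $(1/3,\ \delta+2^{-\kappa/3})$-hard. We require this hardness against non-uniform learners with quantum advice and superposition access to the oracle.

\begin{theorem}[Repetition does not amplify]\label{thm:rep}
Relative to a classical oracle, there is a $(\kappa,d)$-instance with the following property. For every polynomial $k$, a uniform QPT algorithm, given one copy of $\rho_{x_1}\otimes\dots\otimes\rho_{x_k}$ for any $x_1,\dots,x_k$ in the support of $\mathcal D$, outputs with probability at least $\delta-\negl(\lambda)$ labels $y_1,\dots,y_k$ such that
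\[
\dtr(\rho_{x_1}\otimes\dots\otimes\rho_{x_k},\ \rho_{y_1}\otimes\dots\otimes\rho_{y_k})\le\negl(\lambda).
\]
Hence the $k$-fold repetition of the generator of~\cite{CL26} is inverted with probability $\delta-\negl(\lambda)$.
\end{theorem}

To go beyond repetition, we specify how a construction may use the class.

\begin{definition}[$k$-draw construction]
A \emph{$k$-draw construction} is a pair of QPT algorithms: $\KeyGen$ outputs a classical key $K$, and $\StateGen(K)$ outputs a state $\phi_K$. Their only oracles are two channels. The first, $\Draw$, returns a fresh label $x\leftarrow\mathcal D$, and each run of either algorithm calls it at most $k$ times. The second, $\Prepare$, returns a copy of $\rho_x$ for any classical string $x$, and may be called polynomially often.
\end{definition}

\begin{theorem}[Few draws do not amplify]\label{thm:main}
Let $k\ge1$ satisfy $kd=o(\sqrt n)$. For every $k$-draw construction there are a unitary oracle and, relative to it, a $(\kappa,d)$-instance on which the construction fails as follows. A uniform QPT algorithm, given polynomially many copies of $\phi_K$ for $K\leftarrow\KeyGen$, outputs with probability at least $(1-o(1))\delta$ a key $K'$ with $\dtr(\phi_K,\phi_{K'})=o(1)$. Every correct verifier, efficient or not, therefore accepts $K'$ with probability at least $(1-o(1))\delta$.
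\end{theorem}

The rank in these theorems cannot be lowered to a polynomial. This follows from Yao's argument~\cite{Yao82}, which we include to locate the threshold.

\begin{theorem}[Polynomial rank]\label{thm:rank}
Suppose a class is $(\epsilon,\delta)$-hard, for $\epsilon=1/\poly(\lambda)$ and any $\delta$, and its states have rank at most $r=\poly(\lambda)$. Then for every polynomial $k$, the $k$-fold repetition of the generator of~\cite{CL26} with accuracy $\epsilon/\sqrt{2r}$ is $(\delta^k+\negl(\lambda))$-secure. This holds relative to every oracle.
\end{theorem}

These results concern constructions, and they do not refute the existence statement of~\cite{CL26}. The proof there needs no amplification when $\delta$ is negligible, and Theorem~\ref{thm:rank} supplies the amplification at polynomial rank. For general classes and $\delta=1/\poly$, a relativizing proof needs a different construction. Theorem~\ref{thm:main} does not cover constructions that use the coins or a purification of the two channels. We do not know whether $\sqrt n$ is the right order.

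We now outline the two ingredients of the proofs.

\paragraph{A hard class with correlated hints.}
Each label has a hidden colour in $\mathbb F_2^d$, and only one colour yields the target state. Labels of other colours yield distant states, but a learner cannot tell which case it is in. The oracle hands out collections of fresh labels that share one hidden random colour. A collection of any size is thus entirely correct with probability $\delta$. We prove that this does not help with a single state by finding a quantity that is almost conserved in Zhandry's compressed oracle~\cite{Zha19}.

\paragraph{Defeating an arbitrary construction.}
We place the labels in a random set whose size is unknown to the construction. Correct labels form a $\delta$ fraction of this set. A construction could exploit that fraction in two ways. Its output could narrow a label in the key down to a short list without determining it. We show that this happens at no more than about $k$ sizes. Alternatively, two keys could give close states when $\StateGen$ draws from the whole set, but distant states when it draws only correct labels. We control this by proving that the output entropy is concave in the logarithm of the size. At a size where neither happens, hypothesis selection and one correlated hint find a suitable key.

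\subsection*{Organization}
Section~\ref{sec:prelim} lists the tools we use. Section~\ref{sec:class} constructs the hard class. Sections~\ref{sec:rep}, \ref{sec:main} and~\ref{sec:rank} prove Theorems~\ref{thm:rep}, \ref{thm:main} and~\ref{thm:rank}.

\section{Preliminaries}\label{sec:prelim}

Logarithms and entropies are in base two. For vectors in $\mathbb F_2^d$, we write $\odot$ for the coordinatewise product and $\one$ for the all-ones vector. We always take $\lambda$ to be large.

\subsection{Cryptographic Tools and Definitions}

\begin{definition}[IV-OWSG, in the form used in~\cite{CL26}]
Let $\KeyGen$ and $\StateGen$ be QPT algorithms producing a key $K$ and a state $\phi_K$. A possibly inefficient test $\Ver$ is \emph{correct} if $\Ver(K,\phi_K)$ accepts with probability $1-\negl(\lambda)$ for every $K$. The triple is \emph{$\eta$-secure} if, for every QPT $\mathcal A$ and polynomial $t$, $\Ver(\mathcal A(\phi_K^{\otimes t}),\phi_K)$ accepts with probability at most $\eta$ for $K\leftarrow\KeyGen$. An \emph{IV-OWSG} is a correct triple with negligible security.
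\end{definition}

As observed in~\cite{CL26}, every correct verifier satisfies
\begin{equation}\label{eq:near}
\Pr[\Ver(K',\phi_K)\text{ accepts}]\ge1-\dtr(\phi_K,\phi_{K'})-\negl(\lambda).
\end{equation}
The generator of~\cite{CL26} with accuracy $\epsilon$ has key $x\leftarrow\mathcal D$, and its state is a polynomial tensor power of $\rho_x$. Its verifier is correct, and accepts a label $y$ with $\dtr(\rho_x,\rho_y)>\epsilon$ only with negligible probability. The $k$-fold repetition runs $k$ independent generators and accepts when all $k$ verifiers do. It is a $k$-draw construction.

\subsection{Quantum Learning Theory}

We write $\dtr(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ and let $H$ denote von Neumann entropy.

\begin{theorem}[Hypothesis selection; Theorem 1.5 in~\cite{BO21}]\label{thm:hs}
Let $\sigma_1,\dots,\sigma_N$ be known $q$-qubit states, and let $\rho$ be one of them. There is a measurement on $\poly(q,\log N,1/\epsilon,\log(1/\eta))$ copies of $\rho$ that, with probability at least $1-\eta$, returns $i$ with $\dtr(\rho,\sigma_i)\le\epsilon$.
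\end{theorem}

The Jensen--Shannon divergence $\mathrm{JS}(\rho,\sigma)=H(\frac{\rho+\sigma}2)-\frac12H(\rho)-\frac12H(\sigma)$ satisfies
\begin{equation}\label{eq:js}
\tfrac12\dtr(\rho,\sigma)^2\le\mathrm{JS}(\rho,\sigma)\le\dtr(\rho,\sigma).
\end{equation}
The lower bound follows from Pinsker's inequality. For the upper bound see~\cite{BH09,Aud14}.

\section{A Hard Class with Correlated Hints}\label{sec:class}

In this section we define a family of oracles, each of which yields a $(\kappa,d)$-instance. The two negative results use different members of the family.

\subsection{The Oracle}

\paragraph{Public data.}
Let $M$ be a power of two and put $w=\kappa+2\log M$. We assume $w+\kappa+d<n$. The \emph{salt} of an $n$-bit string is its $w$-bit prefix. A subset of $\{0,1\}^n$ has \emph{height $m$} if it contains exactly $2^m$ strings of each salt. The public data consist of $M$ and the following.
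\begin{itemize}
\item A set $U$ of height $m\ge w+d$.
\item A partition of $U$ into \emph{cells}. Each cell has $2^d$ labels of one salt, numbered by $\mathbb F_2^d$. We write $[e,a]$ for label number $a$ in cell $e$.
\item A finite family of distributions $\nu_p$, indexed by strings $p$, on pairs $(\theta,F)$. Here $\theta$ is a string of fixed polynomial length and $F\subseteq U$ has at most $n$ elements. We require
\begin{equation}\label{eq:spread}
\Pr_{(\theta,F)\leftarrow\nu_p}[F\text{ meets }e]\le2^{-w}\qquad\text{for every $p$ and every cell }e.
\end{equation}
\end{itemize}

\paragraph{Secrets.}
Choose independent uniform elements of $\mathbb F_2^d$: a variable $\chi(e)$ for every cell $e$, and variables $\pi(s),\beta(s)$ for every \emph{nonce} $s\in\{0,1\}^\kappa$. The \emph{colour} of $[e,a]$ is $a+\chi(e)$. A label is \emph{good} if it lies in $U$ and has colour $\one$. The set $G$ of good labels has height $m-d$.

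\paragraph{Procedures.}
All choices below are uniform unless a distribution is given.
\begin{itemize}
\item $\Draw$: choose a cell $e$ and return $[e,\chi(e)+\one]$.
\item $\Prepare(x)$: return $\bot$ if $x\notin U$. If $x=[e,a]$ has salt $c$, choose a nonce $s$ and $b\in\mathbb F_2^d$, and return $(c,\ s,\ \pi(s)+b\odot(a+\chi(e)))$.
\item $\Batch(c_1,\dots,c_\ell)$: choose a nonce $s$ and, for each $i$, a cell $e_i$ of salt $c_i$. Return the labels $[e_i,\chi(e_i)+\beta(s)]$.
\item $\Complete(p)$: choose a nonce $s$ and $M$ independent pairs $(\theta^i,F^i)\leftarrow\nu_p$. Return the first $\theta^i$ for which all labels in $F^i$ have colour $\beta(s)$, or $\bot$ if there is none.
\end{itemize}

We turn these into a function $O_\lambda$. A query names a procedure, an argument $p$, and a \emph{seed} of $|p|+\ell_{\rm out}+4n$ bits, where $\ell_{\rm out}$ is the output length. For each query we fix independent \emph{coins}, meaning the random choices above, and $O_\lambda$ returns the resulting output.

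Call $O_\lambda$ \emph{regular} if two conditions hold. First, for every procedure and argument, a uniform seed reproduces the output distribution of the procedure to within $2^{-n}$ in total variation. Second, $\beta(s)=\one$ for at least a $\delta-2^{-\kappa/4}$ fraction of nonces. By Hoeffding's inequality and a union bound over sets of outputs, the first condition fails at a given argument $p$ with probability at most
\[
2^{2^{\ell_{\rm out}}}\exp(-2\cdot2^{|p|+\ell_{\rm out}+2n})\le\exp(-2^{|p|+2n}).
\]
These bounds sum to at most $2^{-n}$. The second condition fails with probability at most $\exp(-2^{\kappa/2})$. So $O_\lambda$ is irregular with negligible probability.

\paragraph{The class.}
The distribution $\mathcal D$ is $\Draw$ with a uniform seed. The state $\rho_x$ is the output of $\Prepare(x)$ with a uniform seed, written on $n$ qubits. It is diagonal and has rank at most $2^{\kappa+d}$. Put
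\[
\tau_c=\ket c\bra c\otimes I/2^{\kappa+d}.
\]
If $O_\lambda$ is regular, then
\begin{equation}\label{eq:gap}
\dtr(\rho_y,\tau_c)\le2^{-n}\ \text{ if $y$ is good with salt $c$},\qquad \dtr(\rho_y,\tau_c)\ge\tfrac12\ \text{ otherwise.}
\end{equation}
Indeed, for a good label the last field is $\pi(s)+b$, which is uniform. If the colour has a zero coordinate, then that coordinate of the last field is determined by $s$, so $\rho_y$ misses half the support of $\tau_c$. In the remaining cases the supports are disjoint.

\subsection{Hardness}

The next proof uses the compressed oracle~\cite{Zha19} and a commutator estimate in the style of~\cite{DFMS22}. It handles advice by a moment form of the multi-instance method of~\cite{CGLQ20,Liu23}.

\begin{prop}\label{prop:hard}
Fix the public data and $T\ge n$. Let $\mathcal A$ receive a uniform salt $c$ and $T$ qubits of advice, and make at most $T$ queries of length at most $T$ to $O_\lambda$. Its other operations are arbitrary, but independent of the secrets and coins. With probability at least $1-2^{-n}$ over the secrets and coins, for every advice state, $\mathcal A$ outputs a good label of salt $c$ with probability at most $\delta+O(T^32^{-\kappa/2})$.
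\end{prop}

\begin{proof}
\emph{Step 1: a linear oracle.}
Let $R_z$ be the coins of query $z$, with distribution $\mu_z$. Call queries to $\Batch$ and $\Complete$ \emph{hints}. The \emph{list} of a hint consists of the cells $e_i$ in the first case, and of the cells meeting $F^1\cup\dots\cup F^M$ in the second. It has at most $MT$ cells. Replace $O_\lambda$ by the oracle that returns $R_z$ together with
\[
\begin{array}{ll}
\chi(e)&\text{for }\Draw,\\
\pi(s)+b\odot\chi(e)&\text{for }\Prepare([e,a]),\\
\chi(e)+\beta(s)\text{ for every listed cell }e\quad&\text{for a hint.}
\end{array}
\]
We say that $(z,R_z)$ \emph{mentions} the variables in these expressions. All other queries have fixed answers and can be ignored. The old answer is a function of the new one, so $\mathcal A$ can be run with $2T$ new queries.

Let $V_c$ be the resulting unitary, acting on the advice and a work register initialized to $\ket0$. Define an observable on the output register, and an operator on the advice, by
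\[
Z_c=\sum_{y\in U\text{ of salt }c}(1[y\text{ is good}]-\delta)\ket y\bra y,\qquad \Gamma=\E_c\bra0V_c^\dagger Z_cV_c\ket0 .
\]
For every advice state, the success probability is at most $\delta+\|\Gamma\|$.

\emph{Step 2: compression.}
Hold the secrets in uniform superposition, and hold each $R_z$ in the state $\ket{\mu_z}=\sum_R\sqrt{\mu_z(R)}\ket R$. Write the secrets in the Fourier basis $\ket\xi$, where $\xi$ assigns an element of $\mathbb F_2^d$ to each variable. Add a basis vector $\ket\bot$ to register $z$, and conjugate by
\[
W_z=I-(\ket\bot-\ket{\mu_z})(\bra\bot-\bra{\mu_z}),
\]
which exchanges $\ket\bot$ and $\ket{\mu_z}$. A basis state is now $\ket{D,\xi}$, where the \emph{database} $D$ is the set of pairs $(z,R)$ with $R\ne\bot$. The initial state is $\ket{\emptyset,0}$.

A query at $z$ acts as $W_zQ_zW_z$. Here $Q_z$ answers using the entry $(z,R)\in D$, and is the identity if there is no such entry. With the answer register in the Hadamard basis, $Q_z$ multiplies by a sign and shifts $\xi$ on the variables that $(z,R)$ mentions. We use hats for operators in this representation.

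A basis state has \emph{size at most $P$} if $|D|\le P$ and $\xi$ is nonzero on at most $PMT$ variables $\chi(e)$, at most $P$ variables $\pi(s)$, and at most $P$ variables $\beta(s)$. A query raises the size by at most one. So does $\hat Z_c$, because
\begin{equation}\label{eq:test}
1[[e,a]\text{ is good}]-\delta=\delta\sum_{u\in\mathbb F_2^d\setminus\{0\}}(-1)^{u\cdot(a+\one+\chi(e))}.
\end{equation}
Hence $\hat\Gamma$ raises the size by at most $4T+1$. A variable is \emph{occupied} if it lies in the support of $\xi$ or is mentioned by an entry of $D$.

\emph{Step 3: a conserved quantity.}
Fix $c$. A hint in $D$ is \emph{active} if its list contains a cell of salt $c$. Define a shift $g=g_{D,c}$ of the secrets as follows.
\begin{itemize}
\item $g(\chi(e))=\one$ if $e$ has salt $c$ or is listed by an active hint, and $g(\chi(e))=0$ otherwise.
\item $g(\beta(s))=\one$ if $s$ is the nonce of an active hint, and $g(\beta(s))=0$ otherwise.
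\item $g(\pi(s))$ is the sum of $b\odot g(\chi(e))$ over the $\Prepare$ entries of $D$ with nonce $s$.
\end{itemize}
Call $(D,\xi)$ \emph{neutral} if adding $g$ to the secrets changes the answer of no entry of $D$, and the \emph{charge} $\sum_vg(v)\odot\xi(v)$ is zero. The sum runs over all variables. Let $N_c$ project onto the neutral basis states. We need three facts.

(i) $N_c\hat Z_cN_c=0$. Each term of~\eqref{eq:test} preserves $D$ and adds some $u\ne0$ to $\xi(\chi(e))$, for a cell $e$ of salt $c$. This changes the charge by $u$.

(ii) $Q_z$ commutes with $N_c$. It preserves $D$, and hence the first condition of neutrality. Let $\ell_i$ be the linear expressions in the answer, and let $\alpha_i\in\mathbb F_2^d$ be the corresponding Hadamard basis values. The charge changes by $\sum_i\alpha_i\odot\ell_i(g)$, which vanishes when the first condition holds.

(iii) Suppose $D$ has no entry at $z$. Call coins $R$ \emph{fresh} in the following cases: for $\Draw$, when $\chi(e)$ is unoccupied and $e$ does not have salt $c$; for $\Prepare$, when $\pi(s)$ is unoccupied; for a hint, when all mentioned variables are unoccupied. Then adding a fresh $(z,R)$ to $D$ does not affect neutrality.

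To see this, consider the cases. For $\Draw$ or an inactive hint, $g$ is unchanged and vanishes on the mentioned variables. For $\Prepare$, only $g(\pi(s))$ can change, and it becomes $b\odot g(\chi(e))$. For an active hint, $g$ becomes $\one$ on all mentioned variables. No $\Prepare$ entry mentions them, so $g$ changes nowhere else. In every case the new answer is invariant under the new shift, and $g$ changes only on unoccupied variables. The conditions on the old answers and on the charge are therefore unaffected.

\emph{Step 4: bounding the error.}
Put $P=2T(4T+1)$ and $P'=P+2T$. At size at most $P'$, at most $2P'MT$ variables $\chi(e)$ are occupied, and at most $2P'$ of each other kind. Every salt has at least $2^w$ cells. Using this and~\eqref{eq:spread}, the probability that $R\leftarrow\mu_z$ is not fresh is at most
\[
\zeta:=2P'2^{-\kappa}+2^{-w}+(M+T)\cdot2P'MT\cdot2^{-w}=O(T^42^{-\kappa}),
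\]
since $2^w=M^22^\kappa$.

Fix $z$, $\xi$ and the database outside $z$. On register $z$, the projector $N_c$ is diagonal, and by (iii) it takes the same value at $\bot$ as at every fresh $R$. One of $N_c$ and $I-N_c$ therefore maps $\ket\bot-\ket{\mu_z}$ to a vector of norm at most $\sqrt\zeta$. So $\|[N_c,W_z]\|\le3\sqrt\zeta$ on this block. The blocks are orthogonal. By (ii), each query increases the norm of the non-neutral part of the state by at most $6\sqrt\zeta$.

Let $\psi$ be any unit vector of size at most $P$ on the advice and oracle registers. A basis state is neutral whenever $c$ is not the salt of an occupied $\chi(e)$. Hence
\[
\E_c\|(I-N_c)\psi\|^2\le2PMT\,2^{-w}\le\zeta.
\]
Together with (i) and $\|\hat Z_c\|\le1$, this gives
\[
|\bra\psi\hat\Gamma\ket\psi|\le2\E_c\|(I-N_c)\hat V_c\ket\psi\ket0\|\le2(1+12T)\sqrt\zeta=:\eta=O(T^32^{-\kappa/2}).
\]

\emph{Step 5: advice.}
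Starting from $\ket{\emptyset,0}$, the size stays at most $P$ during $2T$ applications of $\hat\Gamma$. By Step 4, the compression of the Hermitian operator $\hat\Gamma$ to this subspace has norm at most $\eta$. Summing over a basis of the advice register,
\[
\E\,\tr\,\Gamma^{2T}=\sum_i\bra{i,\emptyset,0}\hat\Gamma^{2T}\ket{i,\emptyset,0}\le2^T\eta^{2T}.
\]
Markov's inequality gives $\Pr[\|\Gamma\|>2\eta]\le2^{-T}\le2^{-n}$.
\end{proof}

\begin{corollary}\label{cor:hard}
Independently for each $\lambda$, choose public data and an auxiliary unitary in any way, and then sample the secrets and coins. The choice at each $\lambda$ may be conditioned on an event of probability at least $1/2$. Almost surely, $O_\lambda$ is regular for all large $\lambda$, and the class is a $(\kappa,d)$-instance relative to all the functions $O_\lambda$ and auxiliary unitaries.
\end{corollary}

\begin{proof}
Regularity follows from the Borel--Cantelli lemma. For regular $O_\lambda$, replacing a learner's input by $\tau_c^{\otimes t}$ with uniform $c$ costs at most $(t+1)2^{-n}$. This state can be prepared from $c$. By~\eqref{eq:gap}, accuracy $1/3$ requires a good label of salt $c$.

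Include the learner's circuit in its advice, so that one universal algorithm for each $T=n^i$, $i\in\mathbb N$, covers all learners. Fix the auxiliary unitaries and the oracles at other security parameters, and apply Proposition~\ref{prop:hard}. Conditioning at most doubles its failure probability. Now apply Borel--Cantelli for each $i$, and note that $\poly(\lambda)(2^{-\kappa/2}+2^{-n})\le2^{-\kappa/3}$.
\end{proof}

\section{Repetition Does Not Amplify AHL}\label{sec:rep}

For repetition, the procedure $\Batch$ already gives the attack.

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Take $M=1$, $U=\{0,1\}^n$, any cells, an empty family $\{\nu_p\}$, and no auxiliary unitary. Fix an oracle given by Corollary~\ref{cor:hard}.

The learner measures the salts $c_1,\dots,c_k$ of its input and queries $\Batch(c_1,\dots,c_k)$ with a uniform seed. The returned labels have these salts and share the colour $\beta(s)$. By regularity, they are all good with probability at least $\delta-2^{-\kappa/4}-2^{-n}$. In that case~\eqref{eq:gap} gives $\dtr(\rho_{x_i},\rho_{y_i})\le2^{1-n}$ for each $i$. Trace distance is subadditive over tensor products, so both the products and their polynomial tensor powers are negligibly close. The claim about the generator follows from~\eqref{eq:near}.
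\end{proof}

\section{Few Draws Do Not Amplify AHL}\label{sec:main}

In this section we prove Theorem~\ref{thm:main}. Fix a $k$-draw construction. We may assume that each run makes exactly $k$ draws at its start. Set
\[
M=2^{kd+\kappa},\qquad w=2kd+3\kappa,\qquad L=\lfloor n/(2w)\rfloor-2,\qquad m_j=n-w-2wj\quad(0\le j\le L).
\]
Then $m_L\ge3w$, and the hypotheses give $kd/L=o(1)$. We will choose $U$ to have one of the heights $m_j$.

\subsection{The Construction Without the Oracle}

A \emph{transcript} $\theta=(K,X)$ consists of a key and the $k$ labels drawn by $\KeyGen$. We also regard $X$ as a set. The set $\Theta$ of all strings of this form has size $2^{\poly(\lambda)}$.

In a \emph{simulated run}, $\Prepare(x)$ returns $\tau_c$ if $x$ is a drawn label with salt $c$, and $\bot$ otherwise. For $\KeyGen$, the drawn labels are $X$. For $\StateGen$, they are $X$ together with its own draws $Y$. Let $\sigma_\theta(Y)$ be the output of the simulated $\StateGen$. It depends on no oracle.

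For a set $S$ of some height, $Y\leftarrow S^{(k)}$ means that we choose $k$ distinct salts uniformly, and then a uniform element of $S$ with each salt. We write $\theta\leftarrow S$ for the transcript of the simulated $\KeyGen$ with $X\leftarrow S^{(k)}$. Define
\[
\sigma_\theta^S=\E_{Y\leftarrow S^{(k)}}\sigma_\theta(Y),\qquad \Delta_m(\theta,\theta')=\E_S\dtr(\sigma_\theta^S,\sigma_{\theta'}^S),\qquad h_\theta(m)=\E_SH(\sigma_\theta^S),
\]
where $S$ is a uniformly random set of height $m$. Each $\Delta_m$ is a pseudometric on $\Theta$.

\begin{lemma}\label{lem:conc}
Except with negligible probability over a uniform $S$ of height $m$, all $\theta,\theta'\in\Theta$ satisfy $|\dtr(\sigma_\theta^S,\sigma_{\theta'}^S)-\Delta_m(\theta,\theta')|\le2^{-w/4}$.
\end{lemma}

\begin{proof}
The parts of $S$ with different salts are independent. Changing one of these $2^w$ parts changes the distance by at most $2k2^{-w}$. By McDiarmid's inequality, a given pair fails with probability at most $2\exp(-2^{w/2}/(2k^2))$. Since $2^{w/2}$ is superpolynomial, a union bound over $\Theta^2$ finishes the proof.
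\end{proof}

\subsection{Concavity of the Output Entropy}

The attacker will compare keys using $U$, whereas $\StateGen$ draws from $G$. The next two lemmas bound the effect of this difference.

\begin{lemma}\label{lem:concave}
Let $\sigma(Y)$ be any family of states indexed by $k$-tuples of labels, and define $h(m)=\E_SH(\sigma^S)$ as above. Then $f(m)=h(m)-h(m-d)$ lies in $[0,kd]$ and is non-increasing for $d\le m\le n-w$.
\end{lemma}

\begin{proof}
For each salt, choose an ordered list of $2^d$ disjoint random blocks, each containing $2^{m-d}$ strings of that salt. Call this collection $\mathcal P$. Independently, let $B$ select one uniform block index for each salt. Let $S$ be the union of the selected blocks, sample $Y\leftarrow S^{(k)}$, and prepare a register $Q$ in the state $\sigma(Y)$.

We have $H(Q|\mathcal PB)=h(m-d)$. The salts in $Y$ are distinct, so given only $\mathcal P$, the tuple $Y$ is distributed as a draw from the union of all blocks. Hence $H(Q|\mathcal P)=h(m)$, and
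\[
f(m)=I(B:Q|\mathcal P)=I(B:Q\mathcal P),\qquad 0\le f(m)\le I(B:Y|\mathcal P)=kd.
\]

For $m'>m$, enlarge every block to size $2^{m'-d}$ using random unused strings of its salt. This produces $\mathcal P'$ from $\mathcal P$ alone. Given $(\mathcal P',B)$, the old blocks are independent uniform subsets of the new ones. Since the salts in $Y$ are distinct, $(\mathcal P',B,Y)$ has exactly the distribution of the experiment at height $m'$. Data processing gives $f(m')=I(B:Q\mathcal P')\le I(B:Q\mathcal P)=f(m)$.
\end{proof}

For $1\le j\le L$, define the \emph{curvature}
\[
C_j(\theta)=2h_\theta(m_j)-h_\theta(m_j-d)-h_\theta(m_j+d).
\]

\begin{lemma}\label{lem:curv}
For every $\theta$, we have $C_j(\theta)\ge0$ and $\sum_jC_j(\theta)\le kd$. For all $\theta,\theta'$,
\[
\Delta_{m_j-d}(\theta,\theta')^2\le4\Delta_{m_j}(\theta,\theta')+C_j(\theta)+C_j(\theta').
\]
\end{lemma}

\begin{proof}
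With $f$ as in Lemma~\ref{lem:concave} for the family $\sigma_\theta$,
\[
0\le C_j(\theta)=f(m_j)-f(m_j+d)\le f(m_j)-f(m_{j-1}).
\]
The right side telescopes to at most $kd$.

Let $\bar h$ be the entropy function of the family $(\sigma_\theta+\sigma_{\theta'})/2$, and put
\[
J(m)=\bar h(m)-\tfrac12h_\theta(m)-\tfrac12h_{\theta'}(m)=\E_S\mathrm{JS}(\sigma_\theta^S,\sigma_{\theta'}^S).
\]
Lemma~\ref{lem:concave} gives $\bar h(m_j-d)\le2\bar h(m_j)-\bar h(m_j+d)$. Therefore
\[
J(m_j-d)\le2J(m_j)-J(m_j+d)+\tfrac12C_j(\theta)+\tfrac12C_j(\theta').
\]
By~\eqref{eq:js} and Jensen's inequality, $\frac12\Delta_m^2\le J(m)\le\Delta_m$ at every height. Dropping the term $-J(m_j+d)\le0$ proves the claim.
\end{proof}

\subsection{Choosing the Height}

\paragraph{Clusters.}
Let $\Lambda$ be the distribution of $\theta\leftarrow\{0,1\}^n$, and let $\gamma=1/(4n^3\ln(n^2|\Theta|))$, an inverse polynomial. For each $j\in\{1,\dots,L\}$ we choose disjoint \emph{clusters} in $\Theta$ with three properties. Under $\Delta_{m_j}$, each cluster has diameter at most $1/n$. Different clusters are more than $\gamma$ apart. The uncovered $\Lambda$-mass is at most $2/n^2$.

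This is standard ball growing~\cite{Awe85}. First discard all points of mass below $1/(n^2|\Theta|)$. Around any remaining point, find the least $i\ge0$ such that the remaining mass within distance $(i+1)\gamma$ is at most $1+n^{-2}$ times that within distance $i\gamma$. Make the smaller ball a cluster, discard the rest of the larger ball, and repeat on what is left. Necessarily $i\le2n^2\ln(n^2|\Theta|)$, which bounds the diameter. The discarded shells separate the clusters and have total mass at most $n^{-2}$.

Let $\omega_j(\theta)$ list the clusters containing $\theta$ at levels $1,\dots,j$, with $\bot$ at levels where $\theta$ is uncovered. Since $L\le n$, a transcript $\theta\leftarrow\Lambda$ is covered at every level with probability $1-o(1)$.

\paragraph{Heavy and identified labels.}
Choose a uniformly random chain $\{0,1\}^n=U_0\supset U_1\supset\dots\supset U_L$, with $U_j$ of height $m_j$, and sample $\theta=(K,X)\leftarrow U_L$. The salts in $X$ are distinct. Hence, conditioned on $U_0,\dots,U_j$, the transcript has exactly the distribution $\theta\leftarrow U_j$. In particular its marginal is $\Lambda$. Define
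\[
A_j=\{x:\Pr[x\in X\mid U_0,\dots,U_j,\omega_j(\theta)]\ge2^{-w-d-1}\},\qquad B_j=U_j\cap\bigcup_{1\le i<j}A_i .
\]
We call labels in $A_j$ \emph{heavy} and labels in $B_j$ \emph{identified}. Both sets are determined by $U_0,\dots,U_j$ and $\omega_j(\theta)$, and $|A_j|\le k2^{w+d+1}$. Say that $\theta$ is \emph{clean at level $j$} if
\[
X\cap A_j\subseteq B_j\subseteq X.
\]

\begin{lemma}\label{lem:level}
For some $j\in\{1,\dots,L\}$, $\ \Pr[\theta\text{ is not clean at level }j]+\E_{\theta\leftarrow\Lambda}C_j(\theta)=o(1)$.
\end{lemma}

\begin{proof}
A label in $X$ lies in every $U_j$. It can therefore violate $X\cap A_j\subseteq B_j$ only at the first level where it is heavy. So this inclusion fails at no more than $k$ levels.

If $B_j\subseteq X$ fails at some level, then some $x\in A_i\setminus X$ lies in $U_{i+1}$. Given $U_0,\dots,U_i$ and $\theta$, the set $U_{i+1}$ is uniform among subsets of $U_i$ of height $m_{i+1}$ that contain $X$. It thus contains each such $x$ with probability at most $2^{-2w}$. The total probability is at most $Lk2^{d+1-w}$, which is negligible.

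By Lemma~\ref{lem:curv}, the average of the stated quantity over $j$ is at most $(k+kd)/L+\negl(\lambda)=o(1)$.
\end{proof}

\subsection{The Attack}

Fix $j$ as in Lemma~\ref{lem:level}, and let ``clean'' refer to this level. Sample $U_0,\dots,U_j$, set $U=U_j$, and choose the cells and their numbering uniformly.

Let $p$ be a possible value of $\omega_j$. Call $p$ \emph{usable} if $\theta\leftarrow U$, conditioned on $\omega_j(\theta)=p$, is clean with probability at least $1/2$. For usable $p$, the distribution $\nu_p$ samples $\theta'=(K',X')\leftarrow U$ conditioned on $\omega_j(\theta')=p$ and on being clean. It outputs $(\theta',X'\setminus B_j)$. For other $p$, it outputs $(\bot,\emptyset)$.

For clean $\theta'$, no label of $X'\setminus B_j$ is heavy. Each label therefore lies in this set with probability at most $2^{-w-d}$ under $\nu_p$. A cell has $2^d$ labels, so~\eqref{eq:spread} holds. This completes the public data.

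Define a measurement $\Locate$ on $t=\poly(\lambda)$ copies of a state. For each $i\in\{1,\dots,j\}$, it applies Theorem~\ref{thm:hs} to fresh copies, with hypotheses $\{\sigma_\theta^{U_i}\}_{\theta\in\Theta}$, accuracy $\gamma/4$ and failure probability $2^{-n}$. It reports the level-$i$ cluster nearest to the result under $\Delta_{m_i}$. The auxiliary unitary of Corollary~\ref{cor:hard} is a dilation of $\Locate$. It acts on polynomially many qubits and is independent of the secrets and coins. We pad all register lengths to fixed polynomials.

The attacker applies $\Locate$ to $\phi_K^{\otimes t}$ and obtains $p$. It queries $\Complete(p)$ with a uniform seed, and outputs the key in the returned transcript.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first average over the oracle and take $\theta=(K,X)\leftarrow G$. Given $U_0,\dots,U_j$, the set $G$ is a uniform subset of $U$ of height $m_j-d$. So $(U_0,\dots,U_j,\theta)$ has the same distribution as in Lemma~\ref{lem:level}.

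\emph{(a) The simulation is accurate.}
For a regular oracle, $k$ real draws are negligibly close to $G^{(k)}$, and~\eqref{eq:gap} applies to each drawn label. Up to negligible error, real and simulated runs then agree until $\Prepare$ is called on an undrawn element of $U$. Given the drawn labels, a simulated run is independent of $U$. By symmetry, each other string lies in $U$ with probability at most $2^{m_j}/2^{n-w}\le2^{-2w}$. Such a call therefore has negligible probability. Thus, on average over the oracle, the real transcript is negligibly close in distribution to $\theta\leftarrow G$, and
\begin{equation}\label{eq:sim}
\E\,\dtr(\phi_K,\sigma_\theta^G)\le\negl(\lambda).
\end{equation}

\emph{(b) $\Locate$ returns $\omega_j(\theta)$ with probability $1-o(1)$.}
By~\eqref{eq:sim}, we may give it copies of $\sigma_\theta^G$. Except with negligible probability, the $(t+1)k$ salts used in $X$ and in these copies are distinct. In that case, for each $i\le j$ and given $(U_i,\theta)$, the labels drawn for the copies are independent and uniform in $U_i$ within their salts. So the $i$th test behaves, up to negligible error, as it would on copies of $\sigma_\theta^{U_i}$. By Theorem~\ref{thm:hs} and Lemma~\ref{lem:conc}, it finds a transcript at $\Delta_{m_i}$-distance less than $\gamma/2$ from $\theta$, except with negligible probability. If $\theta$ is covered, the nearest cluster is its own.

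\emph{(c) $\Complete$ resamples the transcript.}
Fix the public data and the secrets. If $\theta$ is clean and $p=\omega_j(\theta)$ is usable, let $\theta'=(K',X')$ be a new sample $\theta'\leftarrow G$, conditioned on being clean and on $\omega_j(\theta')=p$. Otherwise put $\theta'=\theta$. Then $\theta'$ has the same distribution as $\theta$ for every fixed oracle. On average, the second case has probability at most $3\Pr[\theta\text{ is not clean}]=o(1)$, by Markov's inequality.

Consider the first case. The distribution $\theta\leftarrow G$ is the distribution $\theta\leftarrow U$ reweighted by $2^{kd}\,1[X\subseteq G]$. Hence $\theta'$ is distributed as $\nu_p$ conditioned on $X'\subseteq G$. Since $B_j\subseteq X\subseteq G$, a candidate satisfies $X'\subseteq G$ exactly when all labels in $X'\setminus B_j$ have colour $\one$. So when $\beta(s)=\one$, the procedure $\Complete(p)$ is rejection sampling for $\theta'$ with $M$ trials.

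Let $q_p$ be the success probability of one trial. The same reweighting gives, for usable $p$ that occur in this case,
\[
\Pr_{\theta\leftarrow G}[\omega_j(\theta)=p,\ \theta\text{ clean}]=2^{kd}\,q_p\Pr_{\theta\leftarrow U}[\omega_j(\theta)=p,\ \theta\text{ clean}].
\]
Values of $p$ with $q_p<2^{-kd-\kappa/2}$ thus contribute probability at most $2^{-\kappa/2}$. For the others, all $M$ trials fail with probability at most $\exp(-2^{\kappa/2})$. Altogether, given $\beta(s)=\one$, the output of $\Complete(\omega_j(\theta))$ can be coupled to equal $\theta'$ with average probability $1-o(1)$.

\emph{(d) The two states are close.}
With probability $1-o(1)$, the transcripts $\theta$ and $\theta'$ lie in one level-$j$ cluster. Thus $\E\,\Delta_{m_j}(\theta,\theta')=o(1)$. Both have marginal distribution $\Lambda$, so Lemmas~\ref{lem:curv} and~\ref{lem:level} give $\E\,\Delta_{m_j-d}(\theta,\theta')=o(1)$. Lemma~\ref{lem:conc} applies to $G$ and to all pairs simultaneously, so $\E\,\dtr(\sigma_\theta^G,\sigma_{\theta'}^G)=o(1)$. Finally,~\eqref{eq:sim} holds for $\theta'$ as well as for $\theta$. Hence
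\[
\E\,\dtr(\phi_K,\phi_{K'})=o(1).
\]

\emph{Fixing the oracle.}
For a given oracle, add the transcript error in (a), the failure probabilities in (b) and (c), and the expected distance in (d). This sum has mean $o(1)$. By Markov's inequality there is a positive $\eta=o(1)$ such that, with probability at least $1/2$, the oracle is regular and the sum is at most $\eta$. Condition on this event at each large $\lambda$. By Corollary~\ref{cor:hard}, we can fix such an oracle for which the class is a $(\kappa,d)$-instance.

Using a seed in place of fresh coins for $\Complete$ changes the attack by at most $2^{-n}$. With fresh coins, the nonce $s$ is independent of the key, the measurement and the candidates. The attacker therefore achieves $\dtr(\phi_K,\phi_{K'})\le\sqrt\eta$ with probability at least
\[
(\delta-2^{-\kappa/4})(1-\eta-\sqrt\eta)-2^{-n}=(1-o(1))\delta .
\]
The statement about verifiers follows from~\eqref{eq:near}.
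\end{proof}

\section{Polynomial Rank Implies Amplification}\label{sec:rank}

An attack on the repeated generator yields a short list of hypotheses for a single state. At polynomial rank, SWAP tests can select from that list.

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Put $\epsilon'=\epsilon/\sqrt{2r}$. Say that an adversary \emph{wins} if its labels satisfy $\dtr(\rho_{x_i},\rho_{y_i})\le\epsilon'$ for all $i$. The repeated verifier accepts a non-winning answer with negligible probability. If the theorem fails, there are thus a QPT adversary $\mathcal B$ and an inverse polynomial $\eta$ such that $\mathcal B$ wins with probability at least $\delta^k+2\eta$ for infinitely many $\lambda$.

Let $S_i=\{x:\Pr[\mathcal B\text{ wins}\mid x_i=x]\ge\eta/k\}$. Then
\[
\Pr[\mathcal B\text{ wins}]\le\prod_i\mathcal D(S_i)+\eta.
\]
So some $i$ has $\mathcal D(S_i)^k\ge\delta^k+\eta$, and therefore $\mathcal D(S_i)\ge\delta+\eta/k$.

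Given copies of $\rho_x$, a learner runs $\mathcal B$ a total of $\lceil\lambda k/\eta\rceil$ times for each position $i$. Each run uses fresh copies of $\rho_x$ at position $i$ and freshly sampled labels elsewhere. The learner records the $i$th answer of each run. If $x\in\bigcup_iS_i$, the resulting list contains a label within distance $\epsilon'$, except with probability $e^{-\lambda}$.

For every listed $y$, the learner uses SWAP tests to estimate
\[
\|\rho_x-\rho_y\|_2^2=\tr\,\rho_x^2+\tr\,\rho_y^2-2\,\tr\,\rho_x\rho_y
\]
to within $\epsilon'^2$, with negligible failure probability. It outputs the label with the smallest estimate. A label within trace distance $\epsilon'$ has value at most $2\epsilon'^2$, so the selected label $y$ has value at most $4\epsilon'^2$. Since $\rho_x-\rho_y$ has rank at most $2r$,
\[
\dtr(\rho_x,\rho_y)\le\tfrac12\sqrt{2r}\,\|\rho_x-\rho_y\|_2\le\sqrt{2r}\,\epsilon'=\epsilon.
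\]
The learner succeeds with probability at least $\delta+\eta/k-\negl(\lambda)>\delta$ for infinitely many $\lambda$, a contradiction. It uses $\mathcal B$ and the class only as black boxes, so the proof relativizes.
\end{proof}

\end{document}
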